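\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TU}{\textsc{TuneUp}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Ball}{Ball}

\title{Dropping Edges Creates a Holdout Set:\\ Sharp Tail-Node Generalization for \TU{} on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are often trained on well-connected head nodes and then applied to tail nodes with few edges. The \TU{} strategy of Hu et al.\ bridges the two with DropEdge and pseudo-labels, but its guarantee covers one extreme case: the heads form a clique, the tails are isolated, and every edge is dropped. We prove a guarantee for every graph, every depth and every positive drop ratio $\alpha$, with edges dropped at prediction time as in training. For $R$ heads of degree less than $\kappa$ and models of VC dimension $D$, the dependence between nodes costs $O(\sqrt{D/(\alpha^\kappa R)})$, however large the receptive field is. For one-hop models, $\alpha$ replaces $\alpha^\kappa$ with no condition on degrees. Both rates are attained on the clique. Over all graphs with mean tail degree at most $\lambda\in[1,\ln R]$, the worst-case cost has order $\lambda/\ln R$ for fixed $\alpha$ and $D$. In the original case, our bound removes the logarithmic factors and, when the base model fits its $m$ labels, improves the label cost from $\sqrt{\ln m/m}$ to $1/m$.
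\end{abstract}

\section{Introduction}

GNNs predict the label of a node from its neighborhood, and they tend to be least accurate when that neighborhood is small. This matters most for cold-start nodes, which join a graph before most of their edges have formed. \citet{hu} proposed \TU{} for this problem. It trains a base GNN, uses it to pseudo-label the graph, and continues training under DropEdge \citep{rong}, so that head nodes imitate tail nodes.

The main theorem of \citet{hu} bounds the test error on tails minus the training error on heads. It assumes that all edges are dropped and that tails have none. The GNN then sees each node separately, and ordinary sampling bounds apply. In their experiments, however, the drop ratio lies between $0.25$ and $0.75$, and new nodes keep some edges. Once edges survive, each head is both a training example and an input to other predictions. A model may then detect that a node belongs to the training graph, and even a model with one parameter can overfit in this way.

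In this paper we determine how much DropEdge protects against this effect. The key idea is that \emph{the DropEdge training error is an average of holdout errors}. We attach the DropEdge coins to nodes instead of edges, in the manner of the epidemic construction of \citet{sellke}. A head whose first $\kappa$ coins all say ``drop'' is invisible to any node that tries to reach it at most $\kappa$ times. Its own prediction never reads those coins, so it remains a typical example. The invisible heads thus form a holdout set of about $\alpha^\kappa R$ nodes.

This gives all three bounds of \citet{hu} on arbitrary graphs, with no smoothness assumption and no factor for the size of the receptive field. We also prove lower bounds. They show that, for fixed $\alpha\in(0,1)$, generalization holds uniformly over graphs and depths exactly when the mean tail degree is $o(\ln R)$. On the clique they locate a sharp transition, at tail degree $(R\ln R)^{1/K}$, for each fixed depth $K\ge2$.

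\section{General Setup and Two-Stage Training}

\subsection{General Setup}

We keep the sampling scheme of \citet{hu} and place an arbitrary graph on the population. We write $f(U)$ for the average of a function $f$ over a set $U$. The letters $C,c$ denote positive universal constants.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Population.} $\G$ is any simple graph on a set $\Z$ of $N$ nodes, with any features $x_v$ and labels $y_v\in\{\pm1\}$.
\item \textbf{Heads and tails.} The heads $B$ are a uniform subset of $\Z$ of size $R\ge4$. Given $B$, the labeled nodes $S\subseteq B$ and the tails $A\subseteq O:=\Z\setminus B$ are independent uniform subsets of sizes $m$ and $T$. The population is large: $N\ge R+\max\{R,T\}$. Training uses the induced graph $\G[B]$, its features and the labels on $S$.
\item \textbf{Dropping edges.} Fix $\alpha\in(0,1]$. For $v\in\Z$, let $\widetilde\G_v$ be obtained from $\G[B\cup\{v\}]$ by dropping each edge independently with probability $\alpha$.
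\item \textbf{Model.} The prediction $F_\theta(G,v)\in\{\pm1\}$ is \emph{$K$-local}: it depends only on the ball of radius $K\ge1$ around $v$ in $G$, viewed as a rooted induced subgraph with features. This covers message-passing GNNs with any aggregation. The class $\{F_\theta\}$ has VC dimension at most $D\ge1$ on the balls that can occur in the graphs $\widetilde\G_v$.
\item \textbf{Test error.} $\Err=\frac1T\sum_{v\in A}\one\{F_\theta(\widetilde\G_v,v)\ne y_v\}$, with fresh drops for each tail. The \emph{mean tail degree} is $\lambda=(1-\alpha)R\,\bar d/(N-1)$, where $\bar d$ is the average degree of $\G$.
\end{itemize}

Thus tails arrive one at a time, each missing on average a fraction $\alpha$ of its edges to the heads, and the predictor drops edges between heads as it did in training. If $\alpha=1$, or if the model is one layer of sum, mean or max aggregation, this is the ordinary forward pass. For deeper models, leaving the head graph intact at prediction time can make the gap close to one (Appendix~\ref{app:ex}).

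\subsection{Two-Stage Training}

The first stage produces a base model. Let $\Lc_1(v)$ be its 0-1 loss at a head $v$ on the intact graph $\G[B]$, and let $Q=\Lc_1(S)$. Its predictions serve as pseudo-labels on $B\setminus S$. The second stage produces $\theta$, by any procedure that uses only the training data. Put
\[
\ell_\theta(v)=\PP\big(F_\theta(\widetilde\G_v,v)\ne y_v\big),\qquad \Lc_\theta(v)=\one\{F_\theta(\G[B],v)\ne y_v\}.
\]
The probability is over the drops only, since DropEdge redraws them at every update. Define $\tilde\ell_\theta$ and $\tilde\Lc_\theta$ in the same way, with pseudo-labels in place of $y_v$ on $B\setminus S$. As in \citet{hu}, we compare DropEdge alone ($M_1$), full \TU{} ($M_2$) and pseudo-labels alone ($M_3$), each with its own $\theta$:
\[
\Delta(M_1)=\Err-\ell_\theta(S),\qquad \Delta(M_2)=\Err-\tilde\ell_\theta(B),\qquad \Delta(M_3)=\Err-\tilde\Lc_\theta(B).
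\]
For $M_3$, let $\tau=\ell_\theta(B)-\Lc_\theta(B)$.

\paragraph{The existing guarantee.} \citet{hu} treat the case in which $\G$ is complete and $\alpha=1$. Their model is a ReLU network that aggregates with $J=\text{adjacency}+I$ and has last hidden width $d$. Up to constants, their bound is
\begin{equation}\label{eq:old}
\begin{aligned}
&\one\{M=M_1\}\sqrt{\frac{d\ln(m/\delta)}m}+\one\{M\ne M_1\}\Big(Q+\sqrt{\frac{\ln(m/\delta)}m}\Big)\\
&\qquad+\one\{M=M_3\}\tau+\sqrt{\frac{\ln(4/\delta)}T}+\sqrt{\frac{d\ln(R/\delta)}R}.
\end{aligned}
\end{equation}
The width enters as a bound on the VC dimension, taken from \citet[Proposition 1]{esser}. One has $D\le d+1$ if only the last layer is trained. When the hidden layers are trained too, $d$ must be replaced by $D$ for \eqref{eq:old} to hold (Appendix~\ref{app:ex}). We make our comparisons after this replacement.

\section{Theoretical Analysis}

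One more quantity measures the cost of the pseudo-labels. Consider all labelings of $B$ that the base architecture can produce on $\G[B]$. Let $r$ be their VC dimension, and let $\Pi$ be the largest number of their restrictions to a set of at most $2m$ heads. For $\delta\in(0,1)$, put
\[
L=\ln\frac7\delta,\qquad \rho=\frac{\ln\Pi+L}m,\qquad \xi=C\min\Big\{\sqrt{\frac{r+L}m},\ \sqrt{Q\rho}+\rho\Big\}.
\]
For the architecture of \citet{hu}, the logits lie in the span of the columns of $J$ and the all-ones vector. Hence $r\le\operatorname{rank}J+1$, and $\Pi\le2$ on a clique.

Our results have three messages.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item On every graph, $M_1$ pays $\sqrt{D/m}$ for its labels, $M_2$ pays $Q+\xi$ instead, and $M_3$ pays $\tau$ in addition.
\item The dependence created by surviving edges is confined to one term $\Gamma$. This term is governed by the number of heads, labeled or not, and depends on the depth only through $D$.
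\item In each of the three cases below, there are instances on which the order of $\Gamma$ is attained.
\end{enumerate}

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, every $M\in\{M_1,M_2,M_3\}$ satisfies
\begin{equation}\label{eq:main}
\Delta(M)\le\one\{M=M_1\}\,C\sqrt{\frac{D+L}m}+\one\{M\ne M_1\}(Q+\xi)+\one\{M=M_3\}\tau+\sqrt{\frac L{2T}}+\Gamma,
\end{equation}
where $\Gamma$ is given by any one of the following cases, chosen in advance.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\alpha=1$, or $K=1$, or $\G$ has no cycle of length at most $2K$, then
\[\Gamma=C\sqrt{\frac{D+L}{\alpha R}}.\]
\item For a fixed integer $\kappa\ge1$, whenever all degrees in $\G[B]$ are less than $\kappa$,
\[\Gamma=C\sqrt{\frac{D+L}{\alpha^\kappa R}}.\]
\item For every graph and every depth, with the failure probability increased by $1/R$,
\[\Gamma=C\sqrt{\frac{D+L}{\alpha\sqrt R}}+\frac{4e\lambda}{\alpha^5\ln R}.\]
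\end{enumerate}
\end{theorem}
\begin{proof}
The three cases follow from one inequality, Theorem~\ref{thm:full}, which we state and prove in the Appendix.
\end{proof}

In the setting of \eqref{eq:old}, case (a) removes the factors $\ln m$ and $\ln R$. It also gives $\xi\le C(\sqrt{QL/m}+L/m)$, which has order $1/m$ when $Q=0$. In case (b), we have $\alpha^{-\kappa}\le4^{(1-\alpha)\kappa}$ for $\alpha\ge1/2$. So if the expected degrees \emph{after dropping} are bounded, the rate is that of $R$ independent examples. This holds for heads of any degree, and even if one receptive field contains a constant fraction of the graph.

\begin{theorem}\label{thm:lower}
In (a) and (b), $\theta$ minimizes the training error $\ell_\theta(S)$, with ties broken by a fixed rule.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\G$ be complete. Let either $K=1$ and $\kappa=1$, or $K\ge R$ and $\kappa=R$. For all $\alpha,D,m,R,T$ there are features, labels and a $K$-local class of VC dimension at most $D$ with
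\[\EE\Delta(M_1)\ge c\min\Big\{1,\ \sqrt{\frac Dm}+\sqrt{\frac D{\alpha^\kappa R}}\Big\}.\]
\item Fix $\alpha\in(0,1)$. For all large $R$, all $m,T$ and all $\lambda_0\in[1,\ln R]$, there are a population with $\lambda\le\lambda_0$ and an $R$-local class with $D=1$ such that $\EE\Delta(M_1)\ge\lambda_0/(10\ln R)$.
\item Fix $K\ge2$, $D$ and $\gamma>0$. Let $\G$ be complete, $m=T=R\to\infty$ and $\lambda=(\gamma R\ln R)^{1/K}$. The supremum of $\EE\Delta(M_1)$ over features, labels, classes and training procedures is $R^{-(1-\gamma)/2+o(1)}$ if $\gamma<1$. It is eventually at least $1/3$ if $\gamma>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For example, fix $\alpha\in(0,1)$ and let $D\le R^{1/3}$ and $m,T\ge\sqrt R$. Theorems~\ref{thm:main}(c) and~\ref{thm:lower}(b) show that the worst expected gap of $M_1$, over all depths and all graphs with $\lambda\le\lambda_0$, is $\Theta(\lambda_0/\ln R)$. The lower bounds allow $m=R$, so even perfect pseudo-labels cannot remove $\Gamma$. They concern the family of all local models. We do not claim that they hold for each particular architecture, or that Theorem~\ref{thm:main}(b) is tight for every $\kappa$.

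\section{Related Work}

\subsection{Theory for Tail Nodes and Pseudo-Labels}
The closest result is that of \citet{hu}. We take from it the three gaps and the comparison between true and pseudo-labeled losses. \citet{ma} bound the error of a subgroup through its distance from the training set, and \citet{subramonian} relate the error of a given model to the degree of the test node. Teacher--student bounds for independent samples appear in \citet{lopezpaz} and \citet{xia}. Our terms in $m$ follow from classical VC inequalities; see \citet{yang} for recent fast rates under sampling without replacement. The new part of our analysis is the term $\Gamma$ and its lower bounds.

\subsection{Generalization from One Graph}
Transductive bounds such as those of \citet{esser} require the test nodes to be present in the training graph. The inductive bound of \citet{vasileiou} needs many independent graphs. \citet{keriven} handle one graph drawn from a latent position model, under stability assumptions on the network. For regression with independent features on a fixed graph, \citet{chen} pay the square of the receptive field size, about $\kappa^{2K}$ for degree $\kappa$. These works use other sampling models and do not drop edges, so our bounds do not formally contain theirs. Our results show that, in the cold-start model, DropEdge can take the place of such assumptions and factors.

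\subsection{Random Dropping}
\citet{cong} observe that DropEdge reduces the transductive gap. \citet{soloff} show, in a similar spirit to ours, that bagging stabilizes any algorithm with bounded outputs. Moving randomness from edges to nodes is a classical device in percolation and epidemics \citep{hammersley,sellke}. We use one set of node coins for all roots at once, which is what produces a common holdout set. Our lower bounds adapt the leakage of leave-one-out target statistics described by \citet{catboost}.

\section{Conclusions}
We extended the guarantee for \TU{} from isolated tails and a clique of heads to arbitrary graphs and drop ratios. DropEdge hides a random set of heads from all other predictions, and the size of that set controls the gap. The protection disappears in the worst case once the tail degree reaches order $\ln R$. It remains open which assumptions allow deep models to use the intact head graph at prediction time.

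\appendix
\section{Theoretical Analysis}

\subsection{Technical Details}

Fix an order on $\Z$. Give each node $u$ an infinite sequence of coins $\omega_{u,1},\omega_{u,2},\dots$, and give each edge of $\G$ one spare coin. Each coin says ``drop'' with probability $\alpha$ and ``keep'' otherwise. All coins are independent of each other and of $(B,S,A)$. We write $\omega$ for the whole collection.

For a root $v$ and a set $V\subseteq\Z$, run the following breadth-first search in $\G[V\cup\{v\}]$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Initially only $v$ is discovered, at depth $0$. Process the discovered nodes of depth less than $K$ in order of discovery.
\item To process $w$, make one \emph{trial} at each undiscovered neighbor $u$, in the fixed order. If this is the $j$-th trial at $u$ in this search, decide the edge $wu$ by the coin $\omega_{u,j}$. If the edge is kept, $u$ is discovered at depth one more than $w$.
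\item At the end, decide each undecided edge between discovered nodes by its spare coin.
\end{enumerate}
Let $\Ball(v,V,\omega)$ consist of the discovered nodes and the kept edges. Each edge is decided at most once, by an unused coin selected on the basis of earlier outcomes. Hence, for fixed $v$ and $B$, the rooted graph $\Ball(v,B,\omega)$ has the law of the ball of radius $K$ around $v$ in $\widetilde\G_v$. The search never reads the coins $\omega_{v,j}$ of its root.

Fix an integer $\kappa\ge1$ and a set $X\subseteq\Z$ of \emph{exempt} nodes, both chosen before $B$ is drawn. The set $X$ will hold nodes of very large degree. Given $B$, define
\[
\varepsilon(v)=\PP_\omega\big(\text{the search from $v$ with $V=B$ discovers some $u\notin X$ by a coin $\omega_{u,j}$ with $j>\kappa$}\big).
\]

\begin{theorem}[General form of Theorem~\ref{thm:main}]\label{thm:full}
For every population, every $K$, every $\alpha\in(0,1]$ and every $\kappa$ and $X$ as above, with probability at least $1-\delta$, inequality \eqref{eq:main} holds for all three methods with
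\begin{equation}\label{eq:gamma}
\Gamma=C\sqrt{\frac{D+L}{\alpha^\kappa R}}+\frac{2|X|}N+\varepsilon(B)+\varepsilon(O).
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:full}}

We start with known facts about sampling without replacement. Write $\|W\|_q=(\EE|W|^q)^{1/q}$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP(W>e\|W\|_L)\le e^{-L}=\delta/7.
\end{equation}

\begin{lemma}[\citealp{hoeffding}, Theorem 4; vector form in \citealp{gross}]\label{lem:convex}
Let $\Sigma$ and $\Sigma'$ be sums of $k$ uniform draws from a finite list of vectors, without and with replacement respectively. Then $\EE\phi(\Sigma)\le\EE\phi(\Sigma')$ for every convex real function $\phi$.
\end{lemma}

\begin{lemma}\label{lem:tools}
Let $U$ be a uniform subset of size $k\ge1$ of a finite set $V$, and let $q\ge1$. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on $V$.
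\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\mathcal F$ has VC dimension at most $h$, then $\big\|\sup_{f}|f(U)-f(V)|\big\|_q\le C\sqrt{(h+q)/k}$.
\item If $\mathcal F$ has at most $P$ restrictions to any set of at most $2k$ points, then
\[\Big\|\sup_{f:\,f(V)>0}\frac{(f(V)-f(U))_+}{\sqrt{f(V)}}\Big\|_q\le C\sqrt{\frac{\ln P+q}k}.\]
\item Given $U$, let $Y$ be a sum of independent Bernoulli variables with means $\pi(v)$, $v\in U$, for a fixed function $\pi:V\to[0,1]$. Then $\PP(Y/k>\pi(V)+s)\le e^{-2ks^2}$ for $s>0$, and $\|Y-k\pi(V)\|_q\le C(\sqrt{k\pi(V)q}+q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $q$-th powers of the suprema in (a) and (b) are convex functions of $\sum_{v\in U}(f(v))_{f\in\mathcal F}$. By Lemma~\ref{lem:convex}, we may sample with replacement. The supremum in (a) then has mean at most $C\sqrt{(h+1)/k}$ \citep[Theorem 8.3.23]{vershynin}. By the bounded differences inequality, it exceeds its mean by $s$ with probability at most $e^{-2ks^2}$. The supremum in (b) exceeds $s$ with probability at most $4Pe^{-ks^2/4}$ \citep[Theorem 5.1]{bbl}. Integrating these tails gives (a) and (b).

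For (c), apply Lemma~\ref{lem:convex} with $\phi=\exp$ to the numbers $\ln(1+\pi(v)(e^t-1))$. This gives $\EE e^{tY}\le(1+\pi(V)(e^t-1))^k$ for all real $t$. So $Y$ obeys the Hoeffding and Bernstein bounds of a binomial variable.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Holdout lemma]\label{lem:key}
With probability at least $1-\delta/7$ over $B$, we have $\sup_\theta[\ell_\theta(O)-\ell_\theta(B)]\le\Gamma$, where $\Gamma$ is given by \eqref{eq:gamma}.
\end{lemma}
\begin{proof}
Put $\eta=\alpha^\kappa$. We may assume $\eta R\ge D+L$, since otherwise $\Gamma\ge1$. Define the \emph{hidden set}
\[
H=\{u\in\Z\setminus X:\ \omega_{u,1},\dots,\omega_{u,\kappa}\text{ all say ``drop''}\}.
\]
It is independent of $B$ and contains each node outside $X$ independently with probability $\eta$. For $v\in\Z$, let $g_\theta(v)$ be the 0-1 loss of $F_\theta$ at the root of $\Ball(v,B\setminus H,\omega)$.

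\emph{Step 1: hidden nodes can be deleted.} Suppose that the search from $v$ with $V=B$ discovers no node of $H\setminus\{v\}$. All trials at those nodes then fail, and they use no coins of other nodes. Removing these trials gives exactly the search with $V=B\setminus H$, so the two balls coincide. A node of $H\setminus\{v\}$ can be discovered only by a coin of index greater than $\kappa$. Therefore, for all $B$, $\theta$ and $v$,
\begin{equation}\label{eq:s1}
|\ell_\theta(v)-\EE_\omega g_\theta(v)|\le\varepsilon(v).
\end{equation}

\emph{Step 2: hidden roots are typical.} The set $(B\setminus H)\cup\{v\}$ does not depend on the coins of $v$, and the search from $v$ does not read them. Given $B$, the variable $g_\theta(v)$ is thus independent of the event $\{v\in H\}$, and
\begin{equation}\label{eq:s2}
\one\{v\notin X\}\,\EE_\omega g_\theta(v)=\eta^{-1}\EE_\omega\big[\one\{v\in H\}\,g_\theta(v)\big].
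\end{equation}
Exempt nodes contribute at most $|X|/(N-R)\le2|X|/N$ to $\ell_\theta(O)$, and they contribute a nonnegative amount to $\ell_\theta(B)$. By \eqref{eq:s1} and \eqref{eq:s2},
\begin{equation}\label{eq:s3}
\sup_\theta[\ell_\theta(O)-\ell_\theta(B)]\le\eta^{-1}\EE_\omega W+\frac{2|X|}N+\varepsilon(B)+\varepsilon(O),
\end{equation}
where
\[
W=\sup_\theta\Big|\frac1{N-R}\sum_{v\in H\setminus B}g_\theta(v)-\frac1R\sum_{v\in H\cap B}g_\theta(v)\Big|.
\]

\emph{Step 3: hidden heads form a holdout set.} Condition on $\omega$ and on $B\setminus H$. This fixes $H$, the sizes $k=|H\cap B|$ and $k'=|H\setminus B|$, and every function $g_\theta$. The set $H\cap B$ is still a uniform subset of $H$ of size $k$. Each $\Ball(v,B\setminus H,\omega)$ is a ball that can occur in $\widetilde\G_v$. Comparing predictions with fixed labels does not change the VC dimension, so $\{g_\theta\}$ has VC dimension at most $D$ on $H$.

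If $H$ is empty, then $W=0$. Otherwise, the values $g_\theta(v)-g_\theta(H)$ sum to zero over $H$. Since $N-R\ge R$ and $0\le g_\theta(H)\le1$, it follows that
\begin{equation}\label{eq:s4}
W\le\frac2R\sup_\theta\Big|\sum_{v\in H\cap B}\big(g_\theta(v)-g_\theta(H)\big)\Big|+\Big|\frac{k'}{N-R}-\frac kR\Big|.
\end{equation}
By Lemma~\ref{lem:tools}(a), the conditional $L$-th moment of this supremum is at most $(C\sqrt{k(D+L)})^L$.

\emph{Step 4: removing the conditioning.} Apply Lemma~\ref{lem:tools}(c) with $V=\Z$ and $\pi(v)=\eta\one\{v\notin X\}$, first to $U=B$ and then to $U=O$. Using $L\le\eta R$ and $N-R\ge R$, we get
\[
\Big\|\frac kR-\pi(\Z)\Big\|_L+\Big\|\frac{k'}{N-R}-\pi(\Z)\Big\|_L\le C\sqrt{\frac{\eta L}R}.
\]
In particular, $\|\sqrt k\|_L\le\|k\|_L^{1/2}\le C\sqrt{\eta R}$. Now \eqref{eq:s4} gives $\|W\|_L\le C\sqrt{\eta(D+L)/R}$, where the norm is over both $B$ and $\omega$. By Jensen's inequality,
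\[
\|\eta^{-1}\EE_\omega W\|_L\le\eta^{-1}\|W\|_L\le C\sqrt{\frac{D+L}{\eta R}}.
\]
The lemma follows from \eqref{eq:markov} and \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We use seven events, each of which fails with probability at most $\delta/7$. The first is that of Lemma~\ref{lem:key}.

For each method, condition on $B$, $S$ and the trained $\theta$. The set $A$ is uniform in $O$, and given $A$ the test losses are independent with means $\ell_\theta(v)$. Lemma~\ref{lem:tools}(c) gives three more events, one for each method, on which
\begin{equation}\label{eq:test}
\Err\le\ell_\theta(O)+\sqrt{\frac L{2T}}\le\ell_\theta(B)+\Gamma+\sqrt{\frac L{2T}}.
\end{equation}

For $M_1$, let $f_\theta(v)$ be the loss at the root of $\Ball(v,B,\omega)$. Then
\[
\sup_\theta[\ell_\theta(B)-\ell_\theta(S)]\le\EE_\omega\sup_\theta|f_\theta(B)-f_\theta(S)|.
\]
Given $B$ and $\omega$, the set $S$ is uniform in $B$ and $\{f_\theta\}$ is a fixed class of VC dimension at most $D$. By Lemma~\ref{lem:tools}(a), Jensen's inequality and \eqref{eq:markov}, the right side is at most $C\sqrt{(D+L)/m}$ on a fifth event. With \eqref{eq:test}, this proves the bound for $M_1$.

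For $M_2$ and $M_3$, put $b=\Lc_1(B)$. Given $B$, the function $\Lc_1$ lies in a fixed class with VC dimension $r$ and at most $\Pi$ restrictions to $2m$ points. Parts (a) and (b) of Lemma~\ref{lem:tools}, with \eqref{eq:markov}, give the last two events:
\[
b\le Q+C\sqrt{(r+L)/m},\qquad b\le Q+s\sqrt b\quad\text{with } s=C\sqrt\rho.
\]
The second inequality implies $\sqrt b\le\sqrt Q+s$, and hence $b\le Q+s\sqrt Q+s^2$. Thus $b\le Q+\xi$.

As \citet{hu} observe, a pseudo-label can change the loss at $v$ only if $\Lc_1(v)=1$, and then by at most one. Therefore
\[
\ell_\theta(B)\le\tilde\ell_\theta(B)+b,\qquad \ell_\theta(B)=\Lc_\theta(B)+\tau\le\tilde\Lc_\theta(B)+b+\tau,
\]
for $M_2$ and $M_3$ respectively. Substituting these into \eqref{eq:test} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Case (a).} Take $\kappa=1$ and $X=\emptyset$. If $\alpha=1$, no trial succeeds. If $K=1$, only the root makes trials, so no node is tried twice. In general, two trials at $u$ come from distinct nodes of depth less than $K$. The path between these nodes in the search tree avoids $u$ and closes a cycle of length at most $2K$ through $u$. Under each of the three hypotheses, then, $\varepsilon\equiv0$.

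\emph{Case (b).} Take $X=\emptyset$. Every head has degree at most $\kappa$ in $\G[B\cup\{v\}]$, so it is tried at most $\kappa$ times. Again $\varepsilon\equiv0$.

\emph{Case (c).} By case (a), we may assume $\alpha<1$. Take
\[
\kappa=\Big\lceil\frac{\ln R}{2\ln(1/\alpha)}\Big\rceil,\qquad d_u=\frac{R\deg_\G(u)}{N-1},\qquad X=\{u:\ d_u>\alpha^4\kappa/e\}.
\]
Then $\alpha R^{-1/2}\le\alpha^\kappa\le R^{-1/2}$. The average of $d_u$ over $\Z$ is $\lambda/(1-\alpha)$. Markov's inequality and $\ln(1/\alpha)\le(1-\alpha)/\alpha$ give
\[
\frac{|X|}N\le\frac{e\lambda}{(1-\alpha)\alpha^4\kappa}\le\frac{2e\lambda}{\alpha^5\ln R}.
\]
For $u\notin X$, given $u\in B$, the probability that $u$ has at least $\kappa$ neighbors in $B$ is at most
\[
\binom{\deg_\G(u)}\kappa\Big(\frac R{N-1}\Big)^\kappa\le\Big(\frac{ed_u}\kappa\Big)^\kappa\le\alpha^{4\kappa}\le R^{-2}.
\]
Since $\sum_u\PP(u\in B)=R$, such a head exists with probability at most $1/R$. If there is none, every head outside $X$ is tried at most $\kappa$ times, and $\varepsilon\equiv0$. Substituting into \eqref{eq:gamma} gives the claim. \qed

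\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Give each node a uniform color $z_v\in\{1,\dots,D\}$ and a uniform label $y_v\in\{\pm1\}$, all independent, and put $x_v=(z_v,y_v)$. We bound the gap on average over this population, so some fixed population attains the bound. For $\theta\in(\mathbb Z+\frac12)^D$, let
\[
F_\theta(G,v)=\sign\Big(\theta_{z_v}-\sum_{u:\ 1\le\operatorname{dist}_G(u,v)\le K,\ z_u=z_v}y_u\Big).
\]
This model is $K$-local. With node identifiers as extra features, it can be computed by $K$ rounds of max aggregation and a readout. It is a single threshold on each color, so two inputs whose roots share a color cannot be shattered. Its VC dimension is thus at most $D$.

Neither the trained $\theta$ nor the sum above depends on the label of a tail $v$. Hence $\EE\Err=1/2$. To bound the gap of a training-error minimizer from below, it suffices to exhibit any $\theta$ with small expected training error.

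We use one calculation repeatedly. Let $Z$ be a sum of $k\ge0$ independent uniform signs, independent of $y_v$. The prediction $\sign(y_v+Z+\frac12)$ is wrong when $y_v=1$ and $Z\le-2$, or when $y_v=-1$ and $Z\ge1$. Its error probability is therefore
\begin{equation}\label{eq:leak}
\frac12-\frac12\PP(Z\in\{-1,0\})=\frac12-2^{-k-1}\binom k{\lfloor k/2\rfloor}\le\frac12-\frac1{\sqrt{8(k+1)}},
\end{equation}
where we used $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$ for $j\ge1$.

\paragraph{Part (a).} Let $\G$ be complete, and for now let $K$ be arbitrary. Let $\mu$ be the probability that two given heads are at distance more than $K$ after DropEdge on $\G[B]$.

First take $\theta_j=\frac12+\sum_{u\in B,\,z_u=j}y_u$. The prediction at a head $v$ is $\sign(y_v+Z+\frac12)$, where $Z$ sums the labels of the $k$ heads of color $z_v$ outside the ball of $v$. Here $\EE k\le\mu R/D$.

Next take $\theta_j=(R+\frac12)\sign(\frac12+\sum_{u\in S,\,z_u=j}y_u)$. The prediction at $v\in S$ has the same form, where $Z$ now sums over the other labeled nodes of color $z_v$. Here $\EE k\le m/D$.

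In both cases, condition on everything except the labels and apply \eqref{eq:leak}. Jensen's inequality then gives
\begin{equation}\label{eq:low}
\EE\Delta(M_1)\ge\Big[8\Big(1+\frac{\min\{m,\mu R\}}D\Big)\Big]^{-1/2}.
\end{equation}
For $K=1$ we have $\mu=\alpha$, and the claim follows.

For $K\ge R$, put $s=(R-1)\ln(1/\alpha)\ge(R-1)(1-\alpha)$. If two heads are disconnected, one of them lies in a component of size $j\le R/2$. Counting spanning trees by Cayley's formula,
\[
\mu\le2\sum_{1\le j\le R/2}\binom{R-1}{j-1}j^{j-2}(1-\alpha)^{j-1}\alpha^{j(R-j)}\le2e^{-s}\sum_{j\ge1}\big(es\,e^{-s/3}\big)^{j-1}.
\]
Here we used $j^{j-2}/(j-1)!\le e^{j-1}$, the identity $j(R-j)=(R-1)+(j-1)(R-j-1)$, and $R-j-1\ge(R-1)/3$ for $R\ge4$. If $s\ge15$, the last sum is at most $2$. If $s<15$, then $\mu\le1\le e^{15}e^{-s}$. So $\mu\le C\alpha^{R-1}$ in all cases. Finally, $R\alpha^{R-1}\le\max\{1,2R\alpha^R\}$, as one sees by treating $\alpha<1/2$ and $\alpha\ge1/2$ separately. The claim now follows from \eqref{eq:low}.

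\paragraph{Part (b).} Take $D=1$ and $K=R$. Independently of the labels, call each node \emph{active} with probability $\beta=\lambda_0/(4\ln R)$. Join each pair of active nodes independently with probability
\[
w=\frac{2\ln R}{(1-\alpha)\beta R},
\]
which is at most one for large $R$. Leave the other nodes isolated. As $N\to\infty$ with $R$ fixed, $\lambda$ converges in probability to $(1-\alpha)R\beta^2w=\lambda_0/2$.

Let $\theta$ be $\frac12$ plus the sum of the labels of the active heads. An inactive head is misclassified with probability $1/2$. Given that a head $v$ is active, the active heads after DropEdge form a binomial random graph with edge probability $2\ln R/(\beta R)$. Their number is $n=(1+o(1))\beta R$ in probability, because $\beta R\ge R/(4\ln R)$. The edge probability is thus at least $(2-o(1))\ln n/n$, and the graph is connected with probability $1-o(1)$ \citep{er}, uniformly in $\lambda_0$. If it is connected, then $Z=0$ and $v$ is classified correctly. If not, the error probability at $v$ is at most $1/2$ by \eqref{eq:leak}.

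The expected gap is therefore at least $(1-o(1))\beta/2\ge\lambda_0/(9\ln R)$ for large $R$. The gap is at most one, and $\PP(\lambda>\lambda_0)\to0$ as $N\to\infty$. So for large $N$, some population with $\lambda\le\lambda_0$ has expected gap at least $\lambda_0/(10\ln R)$.

\paragraph{Part (c).} Here $1-\alpha=\lambda/R$ and $\lambda^{K-1}=o(R)$. Fix $t\in(0,1)$. Let $n_j$ be the number of nodes at depth $j$ in the search from a head or a tail. Given the layers up to depth $j$, each remaining head is discovered at depth $j+1$ independently with probability $1-\alpha^{n_j}$. If $j\le K-2$ and $n_i\le(2\lambda)^i$ for all $i\le j$, then $n_{j+1}$ is binomial with mean $(1+o(1))\lambda n_j$. By induction and Chernoff's bound, for large $R$,
\begin{equation}\label{eq:layers}
(1-t)^j\lambda^j\le n_j\le(1+t)^j\lambda^j\qquad(0\le j\le K-1)
\end{equation}
except with probability $2Ke^{-ct^2\lambda}\le R^{-2}$. Note also that $\lambda^{K-1}\ln(1/\alpha)=(\gamma+o(1))\ln R$.

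For the upper bound, take $X=\emptyset$ and $\kappa=\lceil(1+t)^K\lambda^{K-1}\rceil$. Under \eqref{eq:layers} and for large $R$, at most $\kappa$ nodes are processed, and each makes at most one trial at any given node. Hence $\varepsilon(v)\le R^{-2}$ for all $v$. Since $\alpha^\kappa=R^{-(1+t)^K\gamma+o(1)}$, Theorem~\ref{thm:full} with $\delta=1/R$ gives
\[
\EE\Delta(M_1)\le R^{-(1-(1+t)^K\gamma)/2+o(1)}.
\]

For the lower bound, a head not discovered by depth $K-1$ stays outside the ball with conditional probability $\alpha^{n_{K-1}}$. By \eqref{eq:layers},
\[
\mu\le R^{-2}+R^{-(1-t)^{K-1}\gamma+o(1)}.
\]
If $\gamma<1$, insert this into \eqref{eq:low} and let $t\to0$ in both bounds. If $\gamma>1$, choose $t$ with $(1-t)^{K-1}\gamma>1$. Then $\mu R\to0$, and the right side of \eqref{eq:low} tends to $1/\sqrt8>1/3$. \qed

\subsection{Three Examples}\label{app:ex}

All three examples use the sum-aggregation architecture of \citet{hu}.

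\paragraph{Deep models need DropEdge at prediction time.} Let $\G$ be complete, with all features and labels equal to $1$. Consider the single two-layer network $\sign(R+\frac12-(J^2\one)_v)$. For a head under DropEdge, $\EE(J^2\one)_v\le1+3\lambda+\lambda^2$. By Markov's inequality, the training error is at most $(1+3\lambda+\lambda^2)/R$. Now leave the head graph intact at prediction time. A tail with at least one edge has a neighbor of degree $R$, so $(J^2\one)_v\ge R+1$ and the tail is misclassified. The expected test error is then $1-\alpha^R\ge1-e^{-\lambda}$.

\paragraph{The last hidden width cannot replace $D$.} Let $\alpha=1$, let the labels be balanced, and give each node its own one-hot feature. Let $w$ be the indicator vector of the positive nodes in $S$. The network $\sign(\mathrm{ReLU}(x_v^\top w)-\frac12)$ has $K=2$ and $d=1$. It fits $S$ and predicts $-1$ on every tail. Hence $\Delta(M_1)$ tends to $1/2$ in probability as $m,R,T\to\infty$, while \eqref{eq:old} with $d=1$ tends to zero.

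\paragraph{Pseudo-labels can reduce the tail error itself.} On one clique the base model is constant, so $Q$ is at least the share of the minority label in $S$. Theorem~\ref{thm:main} also covers informative graphs. Let $\G$ consist of two cliques, one for each class, with $D$ equally frequent one-hot features, half of them in each clique. Take $K=1$ and $\alpha=1$. The base predictions are constant on each clique, so $\Pi\le4$. Weights that are constant on each half of the features reach zero training error in both stages. For any models that do so, $M_2$ has
\[
\Err\le C\Big(\frac Lm+\sqrt{\frac{D+L}R}+\sqrt{\frac LT}\Big)
\]
with probability at least $1-\delta$. In contrast, a model with zero training error for $M_1$ can be wrong on every feature absent from $S$. These features cover at least a fraction $1-m/D$ of the population.

\end{document}
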